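# A LIMIT OF GRAMMATICAL INFERENCE BY SELF-EMBEDDING: DIMENSION THREE NEEDS UNBOUNDEDLY MANY INSERTION PLACES

Claude

*Autonomous unpublished manuscript*

#### Abstract

We determine how far grammatical inference can go when the data are positive and each membership query must be an example with strings inserted at no more than $k$ places. Over two or more letters, the multiple context-free languages of dimension $m$ and rank $r$ are identifiable in the limit in this way if and only if $k\ge 2m$ and either $m\le 2$ or $r=1$. The negative part rests on a grammar of dimension 3 and size $O(n)$ with infinitely many words from which no deletion of fewer than $2^{n-1}$ factors gives another word of the language. For a fixed alphabet and dimension, this exponential growth is shown to be optimal. Finally, $2m$ places suffice in every dimension $m$ if queries may also be formed by deletion.

## 1. Introduction

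A *text* of a nonempty language $L$ is an infinite sequence which lists exactly the words of $L$. An algorithm *identifies* $L$ if, on every text of $L$, its conjectures converge to a grammar of $L$. Texts alone do not suffice even for the regular languages, while enumeration succeeds for all context-free languages once arbitrary membership queries are allowed [3].

Tanatsugu [5] worked between these extremes. His inference of linear and context-free grammars detects self-embedding by asking whether $u\alpha^ix\beta^iv\in L$, where $uxv$ is a positive example. Every query is therefore an example with strings inserted at two places. His procedure for context-free languages also takes a negative sample, and his notion of completeness asks for success on one suitable sequence. We keep his kind of query, use positive data only, and ask for success on every text.

The natural next targets are the multiple context-free languages of Seki et al. [6], whose nonterminals generate tuples of at most $m$ strings. One expects that $2m$ places will replace two. This is so if every long word can be shortened, inside the language, by deleting $2m$ factors.

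Such a deletion is the case $i=0$ of a pumping lemma. Kanazawa [8] proved the pumping lemma with $2m$ factors for $m=2$ and for well-nested grammars. Kanazawa, Kobele, Michaelis, Salvati and Yoshinaka [10] gave a language of dimension 3 for which it fails with any number of factors. Their example does not settle the case $i=0$: each of its nonempty words has a shorter word of the language as a factor, so two deletions suffice. Gilman's shrinking lemma for indexed languages [7] has a bound depending on the language, and the substitution lemma of Duncan et al. [13] replaces factors instead of deleting them.

We show that in dimension 3 even the single deletion step fails for every fixed number of factors. Let the alphabet be fixed, with at least two letters.

1. For $m\le2$ or rank 1, insertion at $k$ places suffices for identification exactly when $k\ge 2m$ (Theorem 1, section 3).
2. For dimension 3 and rank 2, no $k$ suffices. Grammars of size $O(n)$ have infinitely many words that cannot be shortened, inside the language, by deleting fewer than $2^{n-1}$ factors (Theorem 2, section 4).
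3. For fixed $m\ge3$, the number of factors needed for grammars of size $s$ is $2^{\Theta(s)}$ in the worst case (Theorem 3, section 5).
4. If a query may also be an example with factors deleted, then $k$ places suffice exactly when $k\ge 2m$, for every dimension and rank (Theorem 4, section 6).

The main result is Theorem 2. Theorem 1 is essentially a consequence of known pumping arguments. Queries that delete parts of examples go back to Solomonoff [2], and queries restricted to the neighbourhood of examples were studied for Boolean functions in [9]. Our algorithms are enumerative, and no efficiency is claimed for them.

## 2. Preliminaries

Throughout, $\Sigma$ is a fixed finite alphabet containing $0$ and $1$, and $k,m,r\ge1$. A *factor* is a contiguous substring.

A *multiple context-free grammar* has nonterminals with positive arities, a start symbol $S$ of arity 1, and rules

$$A(\sigma_1,\dots,\sigma_p)\leftarrow B_1(\mathbf x_1),\dots,B_q(\mathbf x_q)\qquad(q\ge0).$$

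The $\mathbf x_i$ are disjoint tuples of distinct variables. The $\sigma_j$ are strings of terminals and these variables, and each variable occurs exactly once in $\sigma_1\cdots\sigma_p$. (Allowing variables to be erased gives no further languages [6].) If each $B_i$ generates a tuple $\mathbf t_i$, then $A$ generates the tuple obtained by substituting $\mathbf t_i$ for $\mathbf x_i$. The language $L(G)$ consists of the strings generated by $S$.

The *dimension* of $G$ is its largest arity, and its *rank* is the largest $q$. Its *size* is the number of occurrences of nonterminals, variables and terminals in its rules. Let $\mathcal L(m,r)$ be the family of languages over $\Sigma$ having a grammar of dimension at most $m$ and rank at most $r$. Thus $\mathcal L(1,1)$ is the linear family and $\mathcal L(1,2)$ is the context-free family. Membership is decidable from a grammar, and $\mathcal L(m,r)$ is closed under intersection with regular sets, since the construction of [6] preserves dimension and rank.

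**Definition 1.** We write $x\le_k y$ if
$$x=u_0u_1\cdots u_k,\qquad y=u_0v_1u_1\cdots v_ku_k$$
for some strings $u_i,v_i$, possibly empty. A word $w\in L$ is *$k$-irreducible* if no $x\in L-\{w\}$ satisfies $x\le_k w$. Let $\kappa(L)$ be the least $k$ for which $L$ has only finitely many $k$-irreducible words.

If $x$ is a subsequence of $y$, then $x\le_{|x|+1}y$. By Higman's lemma [1], every language has only finitely many minimal words in the subsequence order. Hence $\kappa(L)$ is always finite, and no single language can serve as a counterexample for all $k$.

**Definition 2.** At stage $t$ an inference algorithm has read the first $t$ words of a text, which form a set $D_t$. It asks finitely many membership queries and outputs a grammar. It uses *$k$-insertion queries* if it asks about $w$ only when $x\le_k w$ for some $x\in D_t$. It uses *$k$-insertion and $k$-deletion queries* if it may also ask about $w$ when $w\le_k x$ for some $x\in D_t$. A family is *identifiable* if one algorithm identifies all its nonempty members.

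The queries of Procedure DER in [5] are 2-insertion queries.

**Example 1.** The language $E_m=\{(0^n1)^{2m-1}0^n;\ n\ge0\}$ belongs to $\mathcal L(m,1)$, by the rules
$$A(1,\dots,1)\leftarrow,\qquad A(0x_10,\dots,0x_m0)\leftarrow A(x_1,\dots,x_m),$$
$$S(x_11x_21\cdots1x_m)\leftarrow A(x_1,\dots,x_m).$$
To pass from one of its words to a shorter one, we must keep every $1$ and shorten all $2m$ blocks of zeros. So for $k<2m$, no two distinct words of $E_m$ are related by $\le_k$.

A *context* is a derivation tree in which one leaf, the *hole*, carries a nonterminal instead of a rule. We write $C[\mathbf t]$ for the tuple obtained at the root of $C$ when the hole has value $\mathbf t$, and $CD$ for the result of plugging $D$ into the hole of $C$. The *flow* $f_C$ sends $j$ to the index of the component of $C[\mathbf t]$ that receives $t_j$. Clearly $f_{CD}=f_C\circ f_D$.

**Lemma 1.** *Let $G$ have dimension at most $m$. Let $CD$ be a context whose root and hole both carry $A$, and suppose that $f_{CD}$ is the identity on the image of $f_C$. Then*
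$$UC[\mathbf t]\le_{2m}UCDC[\mathbf t]$$
*for every context $U$ with root $S$ and hole $A$, and every tuple $\mathbf t$ of the appropriate arity.*

*Proof.* Compare the $j$-th components of $C[\mathbf t]$ and $CDC[\mathbf t]$. If $j$ is outside the image of $f_C$, both are determined by the outermost $C$, so they are equal. Otherwise $f_{CD}(j)=j$, so the first is a factor of the second. Hence at most two factors are deleted from each component. ∎

## 3. Inference Algorithm

### 3.1. Conditions for Identification

In this subsection $x\to w$ means that the example $x$ permits the query $w$. So $\to$ is either $\le_k$ or the union of $\le_k$ with its converse. It is reflexive and decidable. Call $w\in L$ *accessible* in $L$ if there are $w',\hat w\in L$ such that
$$|w'|<|w|,\qquad|\hat w|\le2|w|,\qquad w'\to\hat w\to w.$$
A word that is not $k$-irreducible is accessible, with $\hat w=w$.

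Enumerate all pairs $(G,n)$, where $G$ has dimension at most $m$ and rank at most $r$, and $n\ge0$.

**Procedure INF** (stage $t$).

Step 1. Apply the following tests to each of the first $t$ pairs $(G,n)$.

- (a) Every word of $L(G)$ of length at most $n$ is in $D_t$.
- (b) $D_t\subset L(G)$.
- (c) Every $w\in L(G)$ with $n<|w|\le t$ is accessible in $L(G)$.
- (d) The oracle confirms every $w\in L(G)$ such that $|w|\le t$ and $x\to w$ for some $x\in D_t$.

Step 2. Output the grammar of the first pair passing all four tests, or a fixed grammar if there is none.

**Proposition 1.** *Procedure INF identifies every nonempty $L\in\mathcal L(m,r)$ in which all but finitely many words are accessible.*

*Proof.* All tests are effective and use only permitted queries. Once (a) holds it holds forever, and once one of (b), (c), (d) fails it fails forever. So each pair eventually always passes or eventually always fails. A grammar of $L$ with a large enough $n$ eventually passes. Hence the output converges to the grammar $G$ of the first pair $(G,n)$ that eventually passes.

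By (b), $L\subset L(G)$. We prove that every $w\in L(G)$ lies in $L$ by induction on $|w|$. If $|w|\le n$, this follows from (a). Otherwise (c) gives $w',\hat w\in L(G)$, and $w'\in L$ by induction. Since $w'$ appears in the text, (d) gives $\hat w\in L$. Since $\hat w$ then appears in the text, (d) gives $w\in L$. ∎

**Proposition 2.** *Suppose that some $L\in\mathcal L(m,r)$ has infinitely many words $w$ such that $x\to w$ holds for no $x\in L-\{w\}$. Then $\mathcal L(m,r)$ is not identifiable, even by a noncomputable method.*

*Proof.* We use the locking argument of Blum and Blum [4]. Suppose that a method identifies $L$. There is a finite sequence $\sigma$ of words of $L$ such that, with the oracle $L$, the output generates $L$ on every finite extension of $\sigma$ by words of $L$. Otherwise we could alternately extend to a wrong output and append the next word of $L$, obtaining a text with infinitely many errors.

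Choose $w$ as in the hypothesis and not in $\sigma$. The language $L'=L-\{w\}$ belongs to $\mathcal L(m,r)$. On a text of $L'$ beginning with $\sigma$, the query $w$ is never permitted, so the oracles $L$ and $L'$ give the same answers. Hence all outputs after $\sigma$ generate $L$, and $L'$ is not identified. ∎

This proof still works if the answers to all permitted queries are given at once. In particular, it would not help to be told whether $u\alpha^ix\beta^iv\in L$ for *every* $i$, which is the information that the sets $M_X(\alpha,\beta)$ of [5] express.

### 3.2. Small Dimension or Rank

We use the following theorem of Kanazawa [8]. If $L$ has a grammar of dimension at most 2, then all but finitely many words of $L$ can be written $u_0v_1u_1\cdots v_4u_4$, with $v_1\cdots v_4\ne\varepsilon$ and $u_0v_1^iu_1\cdots v_4^iu_4\in L$ for all $i\ge0$. Thus $\kappa(L)\le4$. Likewise $\kappa(L)\le2$ for context-free $L$, by the classical pumping lemma.

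For rank 1, compare Smith's pumping lemma for two-way transducers [11]. We include a proof in order to have the number $2m$.

**Lemma 2.** *If $L\in\mathcal L(m,1)$, then $\kappa(L)\le2m$.*

*Proof.* Suppose that there are infinitely many $2m$-irreducible words, and fix a shortest derivation of each. These derivations are paths of unbounded length. A *segment* is a context formed by consecutive rules of one of them, and its *width* is the size of the image of its flow. The width of a segment is at most that of any subsegment. So the largest width of a segment of length $\ell$ is nonincreasing in $\ell$, and equals some constant $\omega$ for all $\ell\ge\ell_0$.

Take a very long segment of width $\omega$. All its subsegments of length at least $\ell_0$ have width exactly $\omega$. It contains $m!+1$ disjoint occurrences of one segment $C$ of length $\ell_0$. Let $I$ be the image of $f_C$.

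The segment from the top of one occurrence to the top of a lower one has the form $CD$. The set $f_{CD}(I)$ is the image of $f_{CDC}$, so it lies in $I$ and has $\omega$ elements. Hence $f_{CD}$ permutes $I$.

Consider the permutations obtained in this way from the highest occurrence to each of the $m!+1$ occurrences, starting with the identity. Two of them coincide. So for the segment $CD$ between these two occurrences, $f_{CD}$ is the identity on $I$.

By Lemma 1, cutting out $CD$ changes the derived word $w$ into a word $w'\le_{2m}w$ of $L$. Since the derivation was shortest, $w'\ne w$. This is a contradiction. ∎

**Theorem 1.** *Let $m\le2$ or $r=1$. Then $\mathcal L(m,r)$ is identifiable with $k$-insertion queries if and only if $k\ge2m$.*

*Proof.* Every language in the family has $\kappa(L)\le2m$, so Proposition 1 applies when $k\ge2m$. When $k<2m$, apply Proposition 2 to $E_m$. ∎

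## 4. Incompleteness in Dimension Three

### 4.1. Construction of the Grammar

Let $n\ge0$ and $K=2^n$. We first use the seven letters $a,b,c,d,\#,\langle,\rangle$. The grammar $G_n$ has the following rules, where $0\le j<n$:

$$
\begin{aligned}
A(a,\ d,\ \langle\,\rangle)&\leftarrow\\
B_0(bxb,\ y,\ z)&\leftarrow A(x,y,z)\\
C_0(cxc,\ y,\ z)&\leftarrow A(x,y,z)\\
B_{j+1}(xx',\ yy',\ zz')&\leftarrow B_j(x,y,z),\ B_j(x',y',z')\\
C_{j+1}(xx',\ yy',\ zz')&\leftarrow C_j(x,y,z),\ C_j(x',y',z')\\
Q_1(x,\ yy',\ x'zz')&\leftarrow C_n(x,y,z),\ C_n(x',y',z')\\
Q_2(x',\ xy'y,\ zz')&\leftarrow Q_1(x,y,z),\ B_n(x',y',z')\\
Q_3(xx',\ yy',\ zz')&\leftarrow Q_2(x,y,z),\ B_n(x',y',z')\\
A(ax',\ x,\ \langle yy'zz'\rangle)&\leftarrow Q_3(x,y,z),\ A(x',y',z')\\
S(y\#xz)&\leftarrow A(x,y,z).
\end{aligned}
$$

It has dimension 3, rank 2 and size $O(n+1)$. The device of measuring a branch in one component and depositing the result elsewhere is taken from [10]. Here the measurements of many branches are combined, so that a few deletions cannot destroy them all.

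If we keep only the nodes labelled $A$, a derivation becomes an ordered tree in which every inner node $v$ has $4K+1$ children. They form four groups $V_1,V_2,V_3,V_4$ of $K$ children each, and one further child $v_0$. The groups $V_1,V_4$ come from $B_n$, and $V_2,V_3$ come from $C_n$.

Write $(x(v),y(v),z(v))$ for the tuple at $v$. At a leaf it is $(a,d,\langle\,\rangle)$. The *token* of a child $u$ is $b\,x(u)\,b$ if $u\in V_1\cup V_4$, and $c\,x(u)\,c$ if $u\in V_2\cup V_3$. Let $X_i$, $Y_i$, $Z_i$ be the concatenations over $u\in V_i$ of the tokens, of the $y(u)$, and of the $z(u)$. Expanding the rules gives

$$x(v)=a\,x(v_0),\qquad y(v)=X_1X_4,\qquad z(v)=\langle\,\lambda(v)\,\mu(v)\,\rho(v)\,Z_2Z_3Z_1Z_4\,z(v_0)\,\rangle,$$

where

$$\lambda(v)=X_2,\qquad\mu(v)=Y_1Y_2Y_3Y_4\,y(v_0),\qquad\rho(v)=X_3.$$

We call $\mu(v)$ the *field* of $v$, and $\lambda(v),\rho(v)$ its *guards*. A field is a string over $\{a,b,d\}$ which begins and ends with $b$ or $d$. A guard is a string over $\{a,c\}$. The brackets of $z(v)$ determine the subtree at $v$. A tree $T$ with root $v$ yields the word $w(T)=y(v)\,\#\,x(v)\,z(v)$.

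Let $T_h$ be the complete tree with $h$ levels, and say that its root has *height* $h$. At this root $x=a^h$ and $y=y_h$, where
$$y_1=d,\qquad y_h=(ba^{h-1}b)^{2K}\quad(h\ge2).$$
For $h\ge2$, its field is $y_{h-1}^{4K+1}$ and both guards are $(ca^{h-1}c)^K$. Put $w_h=w(T_h)$.

**Example 2.** For $K=1$,
$$w_2=bab\,bab\ \#\ aa\ \langle\,cac\ ddddd\ cac\ \langle\rangle\langle\rangle\langle\rangle\langle\rangle\langle\rangle\,\rangle.$$

The following facts are read off from the lengths of the runs of $a$.

- (F1) $y_i$ is a factor of a power of $y_j$ only if $i=j$.
- (F2) For $2\le h\le H$, each occurrence of $y_{h-1}$ in $w_H$ lies in the field of a node of height $h$.
- (F3) For $2\le h\le H$, each occurrence of $ca^{h-1}c$ in $w_H$ lies in a guard of a node of height $h$.

### 4.2. Irreducible Words

An *embedding* of $w'$ in $w$ is a strictly increasing, letter-preserving map $\iota$ from the positions of $w'$ to those of $w$. A *cut* is a pair of adjacent positions whose images are not adjacent. An occurrence of a factor in $w'$ is *intact* if it contains no cut. If $w'\le_kw$, there is an embedding with at most $k$ cuts.

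**Lemma 3.** *Let $\iota$ embed $w'$ in $w$, and let $\Gamma$ be a set of letters. Let $F_1,\dots,F_N$ be disjoint factors of $w'$, and $F_1^*,\dots,F_N^*$ disjoint factors of $w$, both listed from left to right. Suppose that*

1. *each $F_j^*$ is a string over $\Gamma$;*
2. *between any two of the $F_i$ there is a letter outside $\Gamma$;*
3. *each $\iota(F_i)$ meets some $F_j^*$.*

*Then $\iota(F_i)$ meets $F_j^*$ if and only if $i=j$.*

*Proof.* Two different $\iota(F_i)$ cannot meet the same $F_j^*$, since the separating letter would be mapped into $F_j^*$. So the $N$ sets of indices met are nonempty and disjoint. They are therefore singletons, and they increase with $i$. ∎

**Lemma 4.** *If $w(T)$ has an embedding in $w_H$ with fewer than $K$ cuts, then $T=T_H$.*

*Proof.* Let $\iota$ be the embedding. A member $u$ of a group of children in $T$ is *clean* if its token, $y(u)$ and $z(u)$ are all intact. These occurrences are pairwise disjoint as $u$ ranges over a group, and the group has $K$ members. Hence every group has a clean member.

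If $u$ is clean, then $z(u)$ is a factor of $w_H$ running from an opening bracket to the matching one. So the subtree at $u$ is $T_j$ for some $j$, and
$$x(u)=a^j,\qquad y(u)=y_j.\tag{1}$$

We prove the following assertion for $h=H,H-1,\dots,1$, the root having depth 0.

> $(I_h)$ The tree $T$ has no leaf of depth less than $H-h$. For each node $v$ of $T$ of depth $H-h$, the map $\iota$ sends $y(v)$ into a factor of $w_H$ that is a power of $y_h$.

Both words contain $\#$ exactly once, and this gives $(I_H)$.

Assume $(I_h)$ with $h\ge2$. The nodes $v$ of depth $H-h$ in $T$ correspond, in order, to the nodes $v^*$ of height $h$ in $T_H$. Since $y_h$ contains no $d$, none of these $v$ is a leaf. The following three steps are carried out for all these $v$ simultaneously.

*Step 1: the outer groups.* Choose clean children $u_1\in V_1$ and $u_4\in V_4$ of $v$. Their tokens are intact factors of $y(v)$, so they occur in a power of $y_h$. Hence both tokens equal $ba^{h-1}b$, and (1) gives $y(u_1)=y(u_4)=y_{h-1}$. By (F2), each of these two intact factors of $\mu(v)$ is mapped into the field of some node of height $h$.

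Apply Lemma 3 to the fields $\mu(v)$ and $\mu(v^*)$, with $\Gamma=\{a,b,d\}$. Different fields are separated by brackets. It follows that $y(u_1)$ and $y(u_4)$ are both mapped into $\mu(v^*)$. So is $Y_2Y_3$, which lies between them.

*Step 2: the inner groups.* Choose clean children $u_2\in V_2$ and $u_3\in V_3$ of $v$. By Step 1, $y(u_2)$ and $y(u_3)$ are factors of $\mu(v^*)=y_{h-1}^{4K+1}$. By (1) and (F1), both children have subtree $T_{h-1}$, so both tokens equal $ca^{h-1}c$. These tokens are intact and lie in $\lambda(v)$ and $\rho(v)$ respectively. By (F3), each is mapped into a guard of some node of height $h$.

Apply Lemma 3 to the guards of all the $v$ and all the $v^*$, with $\Gamma=\{a,c\}$. Two guards are separated by a bracket or by a field, and a field contains $b$ or $d$. It follows that $\iota(\lambda(v))$ meets $\lambda(v^*)$ and $\iota(\rho(v))$ meets $\rho(v^*)$.

*Step 3: the whole field.* By Step 2, $\mu(v)$ is mapped into $\lambda(v^*)\mu(v^*)\rho(v^*)$. Its first and last letters belong to $\{b,d\}$, and these letters do not occur in guards. Hence all of $\mu(v)$ is mapped into $\mu(v^*)$, a power of $y_{h-1}$. Since $\mu(v)$ contains $y(u)$ for every child $u$ of $v$, we obtain $(I_{h-1})$.

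Finally, $(I_1)$ shows that $y(v)$ is a power of $d$ for every node $v$ of depth $H-1$. So all these nodes are leaves, and $T=T_H$. ∎

### 4.3. Reduction to Two Letters

Number the seven letters $1,\dots,7$. Put $e_j=10^{j+1}1$ for $0\le j\le7$, and define a morphism $\varphi$ by $\varphi(j)=e_j^Ke_0^K$.

**Lemma 5.** *If $\varphi(x)$ has an embedding in $\varphi(y)$ with $k<K$ cuts, then $x$ has an embedding in $y$ with at most $2k$ cuts.*

*Proof.* Every occurrence of $e_j$ in $\varphi(y)$ is one of the factors displayed in the definition of $\varphi$. Every block $e_j^K$ of $\varphi(x)$, including those with $j=0$, contains an intact $e_j$.

For the $p$-th letter $x_p$ of $x$, choose an intact $e_{x_p}$ in its code. The image lies in the code of a letter $y_{\pi(p)}=x_p$ of $y$. There is an intact $e_0$ between successive chosen factors, so $\pi$ is strictly increasing.

If $\varphi(x_px_{p+1})$ is intact, then exactly $K$ copies of $e_0$ lie between the images of the two chosen factors, and so $\pi(p+1)=\pi(p)+1$. A cut lies in $\varphi(x_px_{p+1})$ for at most two values of $p$. Hence $\pi$ has at most $2k$ cuts. ∎

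**Theorem 2.** *For every $n\ge1$ there is a grammar over $\{0,1\}$, of dimension 3, rank 2 and size $O(n)$, whose language has infinitely many words that are $k$-irreducible for all $k<2^{n-1}$. Consequently, if $m\ge3$ and $r\ge2$, there is no $k$ for which $\mathcal L(m,r)$ is identifiable with $k$-insertion queries.*

*Proof.* Take the language $\varphi(L(G_n))$. Suppose that $\varphi(w(T))\le_k\varphi(w_H)$ with $2k<K$. By Lemma 5, $w(T)$ embeds in $w_H$ with fewer than $K$ cuts. By Lemma 4, $T=T_H$. So each $\varphi(w_H)$ is $k$-irreducible.

It remains to give the grammar. Each $\varphi(j)$ is the only string of a nonterminal of arity 1 defined by $O(n)$ doubling rules. Five rules of $G_n$ contain terminals, and each terminal in them stands at an end of a component of the conclusion or of a premise. Split these rules into a constant number of rules, each of which either has no terminal or has one premise and attaches one letter to an end of one component. Then replace that letter by a second premise generating its code. This gives dimension 3, rank 2 and size $O(n)$.

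The last assertion follows from Proposition 2, on choosing $n$ with $2^{n-1}>k$. ∎

## 5. The Number of Places

We now show that the exponential growth in Theorem 2 cannot be exceeded. We do so by bounding the length of the minimal words in the subsequence order. For context-free grammars an exponential bound is known (see [12]). For multiple context-free grammars, Aiswarya et al. [14] treat the downward closure, whereas minimal words determine the upward closure. By Theorem 2, we cannot expect to find them by simply cutting repetitions out of a derivation.

Let $G$ have dimension at most $m$ and size $s$. A *piece* is a derivation tree with any root nonterminal, or a context. Evaluate a piece with variables at its hole, if it has one. The variables divide the resulting tuple into at most $2m$ terminal strings, possibly empty, which we call *strands*. The *length* of the piece is the total length of its strands. Its *shape* consists of the nonterminals at the root and hole, together with the tuple with all terminals erased.

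Suppose that a piece $P'$ occurs inside a piece $P$. Each strand of $P'$ then lies in a definite strand of $P$. Replacing $P'$ by a piece of the same shape replaces these factors by the corresponding new strands, and changes nothing else.

**Definition 3.** Let $J$ be a set of strands of a piece $P$. A piece $P'$ is a *$J$-substitute* for $P$ if

1. it has the same shape as $P$;
2. each of its strands uses only letters occurring in the corresponding strand of $P$;
3. each strand corresponding to a member of $J$ is a subsequence of that member.

**Lemma 6.** *Every piece has an $\emptyset$-substitute of length at most $R_0=\gamma s^22^{\gamma s}$, where $\gamma\ge1$ depends only on $m$.*

*Proof.* Take an $\emptyset$-substitute $P'$ with the fewest nodes. Label each node $v$ by the shape of the piece $P'_v$ consisting of $v$ and its descendants, together with the map sending each strand of $P'_v$ to the strand of $P'$ in which it lies. For a given nonterminal at $v$, the number of labels is bounded by some $\gamma$ depending only on $m$.

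If $v$ and a proper descendant $u$ had the same label, replacing $P'_v$ by $P'_u$ would give a smaller $\emptyset$-substitute. So each nonterminal occurs at most $\gamma$ times on a path, and a path has at most $\gamma s$ nodes.

Let $r_A$ be the largest number of premises in a rule for $A$. Then $\sum_Ar_A\le s$, so the product of the numbers of children of the inner nodes on any path is at most $\prod_A2^{\gamma r_A}\le2^{\gamma s}$. A uniformly random descent therefore reaches each leaf with probability at least $2^{-\gamma s}$. Hence there are at most $2^{\gamma s}$ leaves and at most $\gamma s2^{\gamma s}$ nodes. Each node contributes at most $s$ terminals. ∎

**Lemma 7.** *For $q\ge1$ put $R_q=R_0\,(4ms(R_{q-1}+1))^{2m}$. For every $q\ge0$, if each strand in $J$ contains at most $q$ distinct letters, then $P$ has a $J$-substitute of length at most $R_q$.*

*Proof.* For $q=0$ the strands in $J$ are empty, and Lemma 6 applies. Let $q\ge1$, and assume the result for $q-1$.

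Call a string *$\ell$-rich* if every string of length at most $\ell$ over its own letters is a subsequence of it. We use a standard decomposition. If a string with at most $q$ distinct letters is not $\ell$-rich, then greedy matching of a missing subsequence writes it as
$$u_0a_1u_1\cdots a_pu_p\qquad(p<\ell),\tag{2}$$
where the $a_j$ are letters and each $u_j$ has at most $q-1$ distinct letters.

Put $\ell_i=R_0(4ms(R_{q-1}+1))^i$. We construct sets $\emptyset=J_0\subsetneq J_1\subsetneq\cdots\subset J$ and $J_i$-substitutes $P_i$ for $P$ of length at most $\ell_i$, such that no member of $J_i$ is $\ell_i$-rich. Lemma 6 gives $P_0$.

If every member of $J-J_i$ is $\ell_i$-rich, then $P_i$ is already a $J$-substitute and we stop. Otherwise add to $J_i$ a member that is not $\ell_i$-rich, obtaining $J_{i+1}$. Decompose every member of $J_{i+1}$ as in (2), with $\ell=\ell_i$.

In the original piece $P$, mark the nodes which produce the displayed letters $a_j$, the root, and the hole if there is one. These are at most $2m\ell_i$ nodes. Close this set under least common ancestors, which gives at most $4m\ell_i$ marked nodes.

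Removing the marked nodes leaves at most $4ms\ell_i$ connected parts. By the closure, each part has at most one marked node immediately below it, so each part is a piece. If a strand of a part lies in a member of $J_{i+1}$, then it is a factor of some $u_j$ and has at most $q-1$ distinct letters.

By induction, replace each part by a substitute of length at most $R_{q-1}$ with respect to those strands. The result is a $J_{i+1}$-substitute $P_{i+1}$ for $P$, of length at most
$$4m\ell_i\,s+4ms\ell_i\,R_{q-1}=\ell_{i+1}.$$
Since $|J|\le2m$, the construction stops with a substitute of length at most $\ell_{2m}=R_q$. ∎

**Theorem 3.** *Fix $\Sigma$ and $m$. There is a constant $c$ such that, for every grammar $G$ of dimension at most $m$ and size $s$, every word of $L(G)$ has a subsequence in $L(G)$ of length at most $2^{cs}$. If $m\ge3$, the largest value of $\kappa(L(G))$ over grammars of dimension at most $m$ and size at most $s$ is $2^{\Theta(s)}$.*

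*Proof.* Apply Lemma 7 to a derivation tree of the word, with $q=|\Sigma|$ and with its only strand as $J$. For fixed $m$ and $q$ the recurrence gives $R_q\le2^{cs}$ for an integer $c$.

So no word longer than $2^{cs}$ is $(2^{cs}+1)$-irreducible, and $\kappa(L(G))\le2^{cs}+1$. For $m\ge3$, Theorem 2 gives the lower bound $2^{\Omega(s)}$. ∎

## 6. Inference with Deletions

The words of section 4 cannot be reached from other words of the language by a few insertions. We show that in every multiple context-free language, all long words can be reached from shorter ones by first inserting and then deleting.

**Lemma 8.** *Let $L$ have a grammar of dimension at most $m$. For all but finitely many $w\in L$ there are $w',\hat w\in L$ such that*
$$|w'|<|w|,\qquad|\hat w|\le2|w|,\qquad w'\le_{2m}\hat w,\qquad w\le_{2m}\hat w.$$

*Proof.* Let $s$ be the size of the grammar. The *weight* of a node in a derivation of $w$ is the total length of its tuple. A leaf has weight at most $s$, and a node whose heaviest child has weight $W$ has weight at most $s(W+1)$. So on the path that always goes to a heaviest child, the number of distinct weights tends to infinity with $|w|$.

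Choose many nodes on this path with distinct weights and the same nonterminal. Colour each pair of them by the flow of the context between them. If $w$ is long enough, Ramsey's theorem gives four nodes all of whose pairs have the same colour $e$. Then $e\circ e=e$, so $e$ is the identity on its image, and
$$w=UC_1C_2C_3[\mathbf t],$$
where each $C_i$ has flow $e$ and contributes at least one terminal. Put
$$w'=UC_1C_3[\mathbf t],\qquad\hat w=UC_1C_2C_3C_1C_3[\mathbf t].$$
Both words belong to $L$ and satisfy the length conditions. Lemma 1 with $C=C_1$ and $D=C_2C_3$ gives $w'\le_{2m}\hat w$. Lemma 1 with $C=C_3$, $D=C_1$ and outer context $UC_1C_2$ gives $w\le_{2m}\hat w$. ∎

**Theorem 4.** *For all $m$ and $r$, the family $\mathcal L(m,r)$ is identifiable with $k$-insertion and $k$-deletion queries if and only if $k\ge2m$.*

*Proof.* If $k\ge2m$, Lemma 8 shows that all but finitely many words of each language are accessible, and Proposition 1 applies. If $k<2m$, apply Proposition 2 to $E_m$. ∎
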